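# Learning Discounted Preferences without Knowing the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from pairwise comparisons of trajectories when both the reward and the discount factor are unknown. For a known discount factor, this is a halfspace learning problem and linear programming solves it. For an unknown one, standard methods need either time exponential in the number $d$ of reward parameters or a number of comparisons proportional to $dH$, where $H$ is the horizon. We give a polynomial-time algorithm that reaches error $\varepsilon$ from $d/\varepsilon$ noiseless comparisons, up to polylogarithmic factors, under any distribution and with no margin assumption. Up to these factors, this is optimal even for a known discount factor. The algorithm predicts preferences without returning a reward and a discount factor, and we show that this is unavoidable unless $\mathsf{NP}=\mathsf{RP}$: deciding whether such a pair explains a set of comparisons is NP-complete, already for one state and trajectories of two steps. When the discount factor may depend on the transition, even prediction is as hard as learning DNF formulas.

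## 1 Introduction

Comparisons between trajectories are a standard way to communicate a goal to a reinforcement learning agent (Christiano et al., 2017). A teacher sees two trajectories and reports the better one. The usual model is that the teacher prefers the trajectory with the larger *discounted return*. The return has two ingredients: a reward, which measures the value of each step, and a discount factor $\gamma$, which weighs early steps against late ones.

Most of the theory takes $\gamma$ as given. Each comparison is then a linear inequality in the reward. In particular, Abel et al. (2021) show that a linear program finds a reward realizing a given ranking of trajectories or policies, or proves that there is none. However, the teacher's patience is no easier to observe than the teacher's reward, and reward inference is not robust to a misspecified discount factor (Skalse and Abate, 2023).

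Statistically, an unknown discount factor costs very little. With $d$ reward parameters and trajectories of length $H$, the VC dimension is $O(d\log(2H))$ by the general bound of Goldberg and Jerrum (1995). Computationally, the constraints cease to be convex. Treating the vectors $\gamma^t r$ as unrelated unknowns restores convexity, but multiplies the number of comparisons by $H$. Enumerating all relevant discount factors takes time exponential in $d$. Searching over a grid requires a margin.

Two questions therefore remain, and to our knowledge both were open. Can a reward and a discount factor be fitted jointly in polynomial time? And can any polynomial-time learner approach the statistically optimal number of comparisons?

We answer both, with three **main contributions**.

*Joint fitting is NP-complete.* It is NP-complete to decide whether some reward and some discount factor explain a list of strict preferences. This holds in an environment with a single state, for trajectories of two steps. Hence no efficient learner always returns such a pair, unless $\mathsf{NP}=\mathsf{RP}$. The hardness extends to rankings of policies and to inverse reinforcement learning with linear rewards.

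*Prediction is efficient at a nearly optimal rate.* Our main result is a polynomial-time learner that uses $d/\varepsilon$ comparisons, up to polylogarithmic factors. The dependence on the horizon drops from linear to polylogarithmic. The main step covers the range of $\gamma$ by polynomially many intervals, on each of which a part of the data is well conditioned. This is possible even though the set of consistent discount factors can have exponentially many components.

*Transition-dependent discounting is hard to learn.* Axiomatic treatments of rewards lead to a separate discount factor for each transition (Pitis, 2019; Bowling et al., 2023). We show that an efficient learner for this model, with any form of output, would learn DNF formulas.

We end the introduction with **related works**. The closest on the learning side is Chase and Prasad (2019), who show that exponential discounting of known scalar payoffs has VC dimension logarithmic in the horizon. Abbring and Daljord (2020) study identification of the discount factor from exact choice probabilities. Yao et al. (2024) infer rewards together with discount factors, using an outer search over the latter. On the hardness side, Pardalos and Vavasis (1991) and Matsui (1996) show that one nonconvex product makes linear programming NP-hard. Our reduction uses their idea of storing an assignment in the digits of one number, and implements it with strict comparisons that contain no numerical data. Our learner follows a known scheme for halfspaces, which repeatedly changes coordinates and removes the points of large margin (Blum et al., 1998; Hopkins et al., 2020; Diakonikolas et al., 2023). In those works the points are known, whereas ours move with the unknown $\gamma$. We credit the other tools where we use them.

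## 2 Preliminaries on discounted preferences

Fix positive integers $d,H,b$. A *trajectory* is a sequence $\tau=(\phi_0,\dots,\phi_{H-1})$ of feature vectors in $\mathbb Z^d$, with entries of absolute value at most $2^b$. Given a reward vector $r\in\mathbb R^d$ and a discount factor $\gamma\in(0,1)$, its return is $\sum_t\gamma^t\langle r,\phi_t\rangle$. In the *tabular* case, $\phi_t$ is the unit vector that indicates the state-action pair at time $t$.

A *comparison* is a pair of trajectories $(\tau,\tau')$. We identify it with the vector of polynomials
$$x(z)=\sum_{t=0}^{H-1}z^t(\phi_t-\phi'_t)\in\mathbb Z[z]^d .$$
The difference of the two returns is $\langle r,x(\gamma)\rangle$, and its sign is the *label* of $x$. We write $\tau\succ\tau'$ for the label $+1$.

**Definition 2.1.** For a sample $\mathcal S$ of labeled comparisons $(x_i,y_i)$ with $y_i\in\{-1,+1\}$, let
$$\Gamma(\mathcal S)=\{\gamma\in(0,1)\;:\;\exists\, r\in\mathbb R^d,\ \ y_i\langle r,x_i(\gamma)\rangle>0\ \text{ for all } i\}.$$
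The sample is *realizable* if $\Gamma(\mathcal S)\neq\emptyset$.

**Learning model.** There is an unknown pair $(r^\star,\gamma^\star)$ and an unknown distribution $\mathcal D$ on comparisons with $\langle r^\star,x(\gamma^\star)\rangle\ne0$. The learner receives independent comparisons from $\mathcal D$ with their labels. With probability at least $1-\delta$, it must return a predictor that errs with probability at most $\varepsilon$ on a new comparison.

**Definition 2.2.** A learner is *efficient* if both the learner and its predictor run in time polynomial in $d,H,b,1/\varepsilon$ and $\log(1/\delta)$. It is *proper* if its predictor is $x\mapsto\operatorname{sign}\langle r,x(\gamma)\rangle$ for a rational pair $(r,\gamma)$ that it outputs. A predicted tie counts as an error.

For a polynomial or power series $f$, we write $\|f\|_1$ for the sum of the absolute values of its coefficients.

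## 3 Fitting a reward and a discount factor

Section 3.1 describes the set $\Gamma(\mathcal S)$ and the standard algorithms. Section 3.2 shows that finding a point of this set is intractable.

### 3.1 Consistent discount factors and existing algorithms

Let $A(z)$ be the matrix with rows $y_ix_i(z)$. Each of its minors is an integer polynomial of degree at most $dH$ and norm at most
$$L=(dH2^{b+1})^d .$$

**Lemma 3.1.** *Whether $\gamma\in(0,1)$ belongs to $\Gamma(\mathcal S)$ depends only on the signs of the minors of $A(\gamma)$.*

*Proof.* By Gordan's theorem, $A(\gamma)r>0$ is infeasible exactly when the rows have a nonzero dependency with nonnegative coefficients. Such a dependency of minimal support is supported on a minimal dependent set of rows. The signs of the minors determine these sets and, by Cramer's rule, the signs of their dependencies. ∎

Distinct roots of the minors cannot be very close, by the following bound. Grand-Clément and Petrik (2023) apply it in the same way to roots in the discount factor, to bound the threshold for Blackwell optimality.

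**Theorem 3.2 (Rump, 1979).** *Distinct roots of a nonzero integer polynomial $f$ of degree $D$, which may have multiple roots, are at distance more than $\big(2D^{D/2+2}(\|f\|_1+1)^D\big)^{-1}$.*

**Proposition 3.3.** *If $\mathcal S$ is realizable, then $\Gamma(\mathcal S)$ contains an open interval of length*
$$\lambda=\big(2(2dH)^{dH+2}(L^2+1)^{2dH}\big)^{-1}.$$

*Proof.* Consider the nonzero minors together with $z$ and $1-z$. The set $\Gamma(\mathcal S)$ is open, so it contains a point that is a root of none of them. By Lemma 3.1, it contains the whole interval between the two neighboring real roots. The endpoints are distinct roots of a product of two of these polynomials. This product has degree at most $2dH$ and norm at most $L^2$, and Theorem 3.2 applies. ∎

Note that $\log(1/\lambda)$ is polynomial in $d,H,b$.

**Existing algorithms.** There are three standard approaches.

- *Linearization* learns a halfspace in dimension $dH$. It is efficient and uses $\tilde O(dH/\varepsilon)$ comparisons (Blumer et al., 1989).
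- *Enumeration* solves one linear program between any two consecutive roots of the minors. It is proper, but a sample of size $m$ has $\binom md$ maximal minors.
- *Grid search* solves one linear program per grid point. It needs $\Gamma(\mathcal S)$ to contain a long interval.

### 3.2 Limitations of joint fitting

The next theorem shows that $\Gamma(\mathcal S)$ can encode the solutions of any Boolean formula. For $\alpha\in\{0,1\}^n$, let $\gamma_\alpha=\frac12+\sum_{j=1}^n\alpha_j5^{-j}$.

**Theorem 3.4.** *Given a 3-CNF formula with $n$ variables and $c$ clauses, one can construct in polynomial time a tabular sample $\mathcal S$, with one state, $H=2$, and $O(n+c)$ actions and comparisons, such that:*

1. *$\gamma_\alpha\in\Gamma(\mathcal S)$ for every satisfying assignment $\alpha$;*
2. *every $\gamma\in\Gamma(\mathcal S)$ is within $5^{-n}/10$ of $\gamma_\alpha$ for some satisfying assignment $\alpha$.*

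For the formula with no clauses, $\Gamma(\mathcal S)$ has at least $2^n$ components and total length at most $(2/5)^n$. The horizon cannot be reduced, since $\gamma$ plays no role when $H=1$.

**Corollary 3.5.** *Deciding realizability is NP-complete, and there is no efficient proper learner unless $\mathsf{NP}=\mathsf{RP}$. Both statements hold already in the tabular case with one state and $H=2$.*

*Proof.* Hardness follows from Theorem 3.4. By Proposition 3.3, a realizable sample has a consistent dyadic $\gamma$ with polynomially many bits. This certificate is checked by solving the linear system $A(\gamma)r\ge\mathbf 1$.

For the second claim we argue as in Pitt and Valiant (1988). Run the learner, within its time bound, on the uniform distribution over $\mathcal S$ with $\varepsilon<1/|\mathcal S|$ and $\delta=1/3$. Accept if the returned pair fits all of $\mathcal S$. ∎

The hardness carries over to two other forms of feedback, those of Ng and Russell (2000) and of Abel et al. (2021).

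**Corollary 3.6.** *It is NP-hard to decide whether there are a reward and a discount factor that:*

1. *make a given policy the unique optimal policy of a deterministic MDP, when rewards are linear in given features; or*
2. *realize given strict preferences and indifferences between the start-state values of deterministic policies, when the reward is an arbitrary function of the transition.*

Theorem 3.4 and Corollary 3.6 are proved in Appendix A.

## 4 Efficient prediction

Corollary 3.5 restricts the form of the predictor. We now show that it does not limit what can be predicted.

**Theorem 4.1.** *There is an efficient learner that uses*
$$O\!\left(\frac d\varepsilon\,\log^5\!\Big(\frac{2dHb}{\varepsilon}\Big)\log\frac2\delta\right)$$
*comparisons, for every $(r^\star,\gamma^\star)$ and every distribution $\mathcal D$.*

### 4.1 Construction of the learner

The proof has three steps. We state the results of the first two here and prove them in Appendix B.

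The first step uses no labels. We view comparisons as vectors over the field $\mathbb Q(z)$, and we distinguish repeated comparisons by their indices. A *packing* of a set $E$ of comparisons is a partition of $E$ into bases of its span. It defines rational functions $c_{ij}$, for all $i,j\in E$, through
$$x_i(z)=\sum_{j\in B}c_{ij}(z)\,x_j(z)\qquad\text{for every basis $B$ of the packing.}\tag{4.1}$$

**Definition 4.2.** Let $E$ be a subset of a collection of $n$ comparisons, and let $\kappa=6n^4H$. A *chart* for $E$ consists of an interval with rational midpoint $\gamma_0$ and length $\rho$, a packing of $E$, and positive rationals $(t_i)_{i\in E}$, such that each function
$$\bar c_{ij}(u)=\frac{t_j}{t_i}\,c_{ij}(\gamma_0+\rho u)$$
has a Taylor series at $u=0$ with $\|\bar c_{ij}\|_1\le\kappa$.

Thus, throughout the interval of a chart, each rescaled comparison $x_i/t_i$ has polynomially bounded coordinates in every rescaled basis of the packing.

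**Theorem 4.3.** *There is a deterministic polynomial-time algorithm that, given $n>d$ nonzero comparisons, returns a nonempty subset $E$ and a list of charts for $E$. Each packing has $N\ge n/(2d)$ bases, and the intervals cover $[0,1]$ except for a set of measure less than $\lambda$.*

By Proposition 3.3, some chart then contains a consistent discount factor, whatever the realizable labels are.

The second step turns the charts into a short description of the labels. We solve a linear relaxation on each chart and round any feasible solution to a rule that labels part of the data. A rule that labels a fraction $f$ of the remaining comparisons can be written with about $fd$ bits. Repeating on the rest gives the following result.

**Theorem 4.4.** *There are a deterministic polynomial-time encoder and decoder with the following property. Take a realizable sample of size $n$ and any $S\subseteq\{1,\dots,n\}$. The encoder receives all the comparisons and the labels in $S$. It outputs a message of at most*
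$$\beta(n)=O\big(d\log^5(2nHb)\big)$$
*bits. The decoder receives only the comparisons and the message. It labels all $n$ comparisons, and its labels are correct on $S$.*

The third step is the counting argument of Blum and Langford (2003).

*Proof of Theorem 4.1.* Consider $2m$ independent comparisons from $\mathcal D$ and an independent uniformly random set $S$ of $m$ positions. Let $\beta=\beta(2m)$, which we take to be an integer. Given the comparisons, the decoder has fewer than $2^{\beta+1}$ possible outputs, and this family does not depend on $S$. A fixed labeling with at least $t$ errors is correct on $S$ with probability at most $2^{-t}$. The decoded labeling therefore has at least $t$ errors with probability at most $2^{\beta+1-t}$. Summing over $t$, its expected number of errors is at most $\beta+2$.

The learner draws $S$ and a uniformly random position $i\notin S$. It fills all positions except $i$ with training comparisons. To predict on $x$, it places $x$ at position $i$, runs the encoder and the decoder, and returns the $i$-th label. If the procedure fails, which has probability zero under $\mathcal D$, it returns $+1$.

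The expected error of this predictor is at most $(\beta+2)/m$. This is at most $\varepsilon/4$ for some $m=O\big((d/\varepsilon)\log^5(2dHb/\varepsilon)\big)$. By Markov's inequality, the error is then at most $\varepsilon/2$ with probability at least $1/2$. We build $\lceil\log_2(2/\delta)\rceil$ independent predictors and keep the best one on $O(\varepsilon^{-1}\log(2/\delta))$ fresh examples. By Chernoff's bound, its error is at most $\varepsilon$ with probability at least $1-\delta$. ∎

### 4.2 Discussion

The **sample complexity** is optimal up to the logarithmic factors. Even for a known discount factor, the $d$ constant unit vectors are shattered, so $\Omega(d/\varepsilon)$ comparisons are necessary for $d\ge2$ (Ehrenfeucht et al., 1989).

The **form of the predictor** explains why Theorem 4.1 is compatible with Corollary 3.5. Successive rules may come from different charts, and the encoder never has to reconcile them. A chart that it uses need not even contain a consistent discount factor. Consistent discount factors only guarantee that some linear program is feasible in each round.

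The **running time** is a polynomial of high degree, which we have not tried to optimize.

## 5 The case of transition-dependent discount factors

We now consider the tabular model in which each of $d$ symbols $a$, representing transitions, has its own reward $r(a)$ and discount factor $\gamma(a)\in(0,1)$. The return of $(a_0,\dots,a_{H-1})$ is
$$\sum_t r(a_t)\prod_{s<t}\gamma(a_s).$$

**Theorem 5.1.** *An efficient learner for this model, proper or not, yields a polynomial-time distribution-free PAC learner for DNF formulas.*

*Proof.* Consider DNF formulas with $T$ terms over $n$ variables. For each term $j$, variable $i$ and value $v\in\{0,1\}$, create symbols $\sigma_{jiv}$ and $\sigma'_{jiv}$. Create also a symbol $\pi_j$ for each term. Map an input $w\in\{0,1\}^n$ to the concatenation, over $j=1,\dots,T$, of the blocks
$$\sigma_{j1w_1}\cdots\sigma_{jnw_n}\;\pi_j\;\sigma'_{j1w_1}\cdots\sigma'_{jnw_n}.$$
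Compare this trajectory with a fixed one of the same length, formed by one extra symbol followed by copies of a second extra symbol. This map does not depend on the formula.

Given a formula, let $\nu=1/(4T)$. Set $(\gamma(\sigma_{jiv}),\gamma(\sigma'_{jiv}))$ to $(1/2,\nu/2)$ if $w_i=v$ is compatible with term $j$, and to $(\nu/2,1/2)$ otherwise. Give all other symbols the discount factor $1/2$. The product of the discount factors over any block is then $G=(\nu/4)^n/2$, regardless of $w$.

Let $r(\pi_j)=2^nG^{1-j}$, give the first extra symbol the reward $1/2$, and set all other rewards to zero. The fixed trajectory has return $1/2$. The trajectory of $w$ has return $\sum_j\nu^{f_j(w)}$, where $f_j(w)$ counts the variables on which $w$ violates term $j$. This is at least $1$ if $w$ satisfies the formula, and at most $1/4$ otherwise. The label is therefore the value of the formula. ∎

DNF formulas are not learnable in polynomial time if local pseudorandom generators with polynomial stretch exist (Daniely and Vardi, 2021). Vardi (2026) proves hardness for the smaller class of decision trees from subexponential LWE. Under either assumption, Theorem 4.1 does not extend to this model.

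## 6 Conclusion

An unknown discount factor makes it NP-complete to fit a reward to preferences, yet it costs only polylogarithmic factors in the number of comparisons needed to predict them efficiently. Two questions are left open. Our learner assumes noiseless labels, and it would be useful to tolerate noise at a comparable rate. Our hardness result for proper learning requires inverse-polynomial error, and we do not know whether it holds for constant error.

## Appendix A. Proofs for Section 3.2

### A.1 Proof of Theorem 3.4

**Step 1: a system that is linear for fixed $\gamma$.** We use real unknowns $\alpha_j,p_j$ for $1\le j\le n$ and $g_j,s_j$ for $0\le j\le n$. The intended values are $p_j=\alpha_jg_j$ and $s_j=g_j^2$. The constraints are
$$0\le\alpha_j\le1,\qquad p_j\ge0,\qquad 4p_j\ge4g_j+\alpha_j-1,\tag{A.1}$$
$$5g_{j-1}=\alpha_j+g_j,\qquad 25s_{j-1}=\alpha_j+2p_j+s_j,\qquad g_n=s_n=0,\tag{A.2}$$
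$$2\gamma=1+2g_0,\qquad 2s_0+g_0=2\gamma g_0.\tag{A.3}$$
The bounds on $p_j$ are those of McCormick (1976). For each clause, we also require that the values $\alpha_j$ or $1-\alpha_j$ of its literals sum to at least $1$.

For a satisfying assignment $\alpha$, the recursion gives $g_j\in[0,1/4]$. The intended values then solve the system exactly, with $\gamma=\gamma_\alpha$.

Conversely, suppose that every constraint holds up to an additive error $\zeta\le1$. All implied constants below are absolute. Let $\bar\alpha_j$ be $\alpha_j$ clipped to $[0,1]$, and define $\bar g_j$ from $\bar\alpha$ by the exact recursion. The recursion is contracting, so $|g_j-\bar g_j|=O(\zeta)$. Averaging the two lower bounds on $p_j$, with weights $1-\bar\alpha_j$ and $\bar\alpha_j$, gives
$$p_j\ge\bar\alpha_j\bar g_j-\tfrac14\bar\alpha_j(1-\bar\alpha_j)-O(\zeta).$$
Substituting in (A.2), we obtain
$$25(s_{j-1}-\bar g_{j-1}^2)\ge\tfrac12\bar\alpha_j(1-\bar\alpha_j)+(s_j-\bar g_j^2)-O(\zeta).$$
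Also $|s_0-\bar g_0^2|=O(\zeta)$ by (A.3), and $|s_n-\bar g_n^2|\le\zeta$. Multiplying by $25^{-j}$ and summing yields
$$\sum_{j=1}^n25^{-j}\,\bar\alpha_j(1-\bar\alpha_j)=O(\zeta).$$

Now let $\zeta$ be at most a small enough constant times $125^{-n}$. Then each $\alpha_j$ is within $5^{-n}/10$ of a bit $\alpha'_j$. Three false literals cannot sum to $1-\zeta$, so $\alpha'$ satisfies every clause. By (A.2) and (A.3), $|\gamma-\gamma_{\alpha'}|\le5^{-n}/40+O(\zeta)\le5^{-n}/10$.

**Step 2: elementary constraints.** Call a constraint *elementary* if it reads $w=u+\gamma v$ or $u\ge v$, where $u,v,w$ are unknowns or the constants $0,1$. The product $w=\gamma v$ is elementary. The sum $w=u+v$ is expressed with a new unknown $v'$ as
$$v=0+\gamma v',\qquad w=u+\gamma v'.$$
After negative terms are moved across, each constraint of Step 1 compares two sums of boundedly many terms. Each term is an unknown, $1$, $\gamma$ or $\gamma g_0$. So each constraint is expressed by boundedly many elementary ones. Exact solutions extend to the new unknowns. An error $\zeta'$ in the elementary constraints causes an error $O(\zeta')$ in the original ones.

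**Step 3: strict comparisons.** Create one action per unknown, an action $o$ for the constant $0$, and an action $e_0$ for the constant $1$. Add actions $e_1,\dots,e_M$, $f_1,\dots,f_M$ and $e^-$. We denote the reward of an action by its name, so the trajectory $(u,v)$ has return $u+\gamma v$. For $1\le j\le M$, impose
$$(e_{j-1},o)\succ(e_j,f_j),\qquad(o,f_j)\succ(e_j,o),$$
and impose also $(e_M,o)\succ(o,o)$ and $(e^-,f_M)\succ(o,o)$. Translate the elementary constraints as follows:
$$w=u+\gamma v\ \ \text{ becomes }\ \ (w,e_M)\succ(u,v)\succ(w,e^-),$$
$$u\ge v\ \ \text{ becomes }\ \ (u,e_M)\succ(v,o).$$

An exact solution satisfies all these comparisons, with $o=0$, $e_j=4^{-j}$, $f_j=2\cdot4^{-j}/\gamma$ and $e^-=-4^{-M}$. This proves the first claim.

Conversely, take a reward that satisfies them at some $\gamma\in(0,1)$. Adding a constant to all rewards changes no comparison, so assume $o=0$. Then $e_{j-1}>e_j+\gamma f_j>2e_j$ and $e_M>0$. After rescaling so that $e_0=1$, we have
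$$0<e_M<2^{-M},\qquad e^->-\gamma f_M>-e_{M-1}\ge-2^{1-M}.$$
Every elementary constraint therefore holds up to an error $2^{1-M}$. Since $2^7>125$, choosing $M=7n+C$ for a large constant $C$ and applying Step 1 proves the second claim. ∎

### A.2 Proof of Corollary 3.6

For the first problem, create one state with two actions for each comparison of Theorem 3.4. The two actions start separate paths of two transitions, which carry the features of the two trajectories. Both paths end in an absorbing state with zero features. The policy that always starts the preferred trajectory is the unique optimal policy exactly when all the comparisons hold.

For the second problem, let the start state move to $\ell_1$ or $\ell_2$, each with probability $1/2$. At $\ell_1$, the agent picks an action $a$ of Theorem 3.4 and moves to an absorbing state. At $\ell_2$, it moves to $\ell_3$ either in one step ("early") or in two steps ("late"). At $\ell_3$, it picks an action $a'$ and moves to the absorbing state. By shifting all rewards, we may assume that the absorbing state has reward zero.

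Let $R_1(a)$ and $R_3(a')$ be the rewards of the two picks. For every $a$, declare the policies $(a,\text{early},o)$ and $(o,\text{early},a)$ indifferent. These indifferences say exactly that $R_1-\gamma R_3$ is constant. Given this, the value of $(a,\text{late},a')$ is a constant plus
$$\tfrac\gamma2\big(R_1(a)+\gamma R_1(a')\big).$$
We can therefore impose the comparisons of Theorem 3.4 on the late policies. ∎

## Appendix B. Proofs for Section 4.1

### B.1 Proof of Theorem 4.3

**Step 1: a set with many disjoint bases.** Let $N=\lceil n/d\rceil-1$, so that $N\ge n/(2d)$ and $Nd<n$. By Edmonds (1965), a finite set of vectors is a union of $N$ independent sets if and only if $|Y|\le N\operatorname{rank}(Y)$ for each of its subsets $Y$. This can be tested, and a partition found, with polynomially many independence tests. Over $\mathbb Q(z)$, these tests take polynomial time.

The full collection is not such a union, because $Nd<n$. By deleting elements, find a minimal subset $E_0$ that is not such a union, and let $k\ge1$ be its rank. Minimality gives $|E_0|>Nk$. Removing one element leaves a set $E$ that splits into $N$ independent sets of total size at least $Nk$. Each of them has size exactly $k$, so they form a packing of $E$.

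Fix $k$ coordinates on which the projection of the span of $E$ is injective. For a set $B$ of $k$ elements of $E$, let $\Delta_B(z)$ be their determinant in these coordinates. The *volume* of a packing $\mathcal P$ is the nonzero integer polynomial
$$V_{\mathcal P}=\prod_{B\in\mathcal P}\Delta_B .$$
It has degree less than $nH$ and norm at most $L^n$. By Cramer's rule, each $c_{ij}$ with $j\in B$ is, up to sign, a determinant of the same kind divided by $\Delta_B$.

**Step 2: improving a packing at one discount factor.** The next lemma adapts the shortest-cycle exchange argument of Brown et al. (2022).

**Lemma B.1.** *Let $K\ge2$ be an integer, and let $\gamma_0$ be a rational with $V_{\mathcal P}(\gamma_0)\neq0$. In polynomial time, one can find either*

1. *positive rationals $t_i$ with $|c_{ij}(\gamma_0)|\,t_j/t_i\le Kn^3$ for all $i,j\in E$; or*
2. *a packing $\mathcal P'$ with $|V_{\mathcal P'}(\gamma_0)|\ge K|V_{\mathcal P}(\gamma_0)|$.*

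*Proof.* All quantities are evaluated at $\gamma_0$. Give the arc $i\to j$ the weight $|c_{ij}|$, and give a walk the product of its arc weights. A closed walk with $\ell\le n$ arcs is *heavy* if its weight is at least $(K\ell^3)^\ell$. Dynamic programming finds a heavy closed walk with the fewest arcs, if there is one.

Suppose there is none. After all arc weights are divided by $Kn^3$, every cycle has weight less than $1$. Let $t_i$ be the largest weight of a walk from $i$ under these new weights, where the empty walk has weight $1$. Then $t_i\ge|c_{ij}|\,t_j/(Kn^3)$, which is the first outcome.

Otherwise, let $i_1\to\dots\to i_\ell\to i_1$ be a shortest heavy closed walk. Loops have weight $1$, so $\ell\ge2$. The walk is a simple cycle, since otherwise it would split into two shorter closed walks, one of them heavy.

For the analysis, rescale the vectors on the cycle so that its $\ell$ arcs have the same weight $\omega\ge K\ell^3$. Rescaling changes neither the weights of closed walks nor the ratios of volumes. Consider the $\ell\times\ell$ matrix
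$$M_{st}=c_{i_s,\,i_{t+1}},$$
with indices taken modulo $\ell$. Its diagonal entries have modulus $\omega$. For $t\ne s$, the arc $i_s\to i_{t+1}$ and a part of the cycle form a closed walk with $p=(s-t)\bmod\ell$ arcs. This walk is not heavy, so $|M_{st}|\,\omega^{p-1}<(Kp^3)^p$. Hence
$$\frac{|M_{st}|}{\omega}<\Big(\frac p\ell\Big)^{3p}\le8^{-\min(p,\,\ell-p)}.$$
The last inequality is immediate for $p\le\ell/2$. For $p>\ell/2$, it follows from $1+u\ge2^u$ on $[0,1]$, with $u=(\ell-p)/p$.

Each $p\in\{1,\dots,\ell-1\}$ occurs once per row. The off-diagonal entries of a row therefore have total modulus at most $2\omega/7$. By Gershgorin's theorem, a principal submatrix of order $a$ has determinant of modulus at least $(5\omega/7)^a$.

Form $\mathcal P'$ by putting $i_s$ in the place of $i_{s+1}$, for every $s$. Up to sign, this multiplies the determinant of a basis $B$ by the principal minor of $M$ indexed by $\{t:i_{t+1}\in B\}$. These index sets partition $\{1,\dots,\ell\}$. So all the new sets are bases, and the modulus of the volume grows by a factor of at least $(5\omega/7)^\ell\ge K$. ∎

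**Step 3: intervals on which given polynomials are nearly constant.** Let $\mathcal F$ be a finite set of nonzero integer polynomials of degree at most $D=dH$. An interval with midpoint $\gamma_0$ and length $\rho$ is *flat* if every $f\in\mathcal F$ satisfies
$$f(\gamma_0)\ne0\qquad\text{and}\qquad\Big\|\frac{f(\gamma_0+\rho u)}{f(\gamma_0)}-1\Big\|_1\le\frac12,$$
where the norm is taken in the variable $u$.

**Lemma B.2.** *In time polynomial in $D$, the encoding length of $\mathcal F$ and $\log(1/\lambda)$, one can find flat intervals that cover $[0,1]$ except for a set of measure less than $\lambda$.*

*Proof.* Suppose that all complex roots of $f$ are at distance at least $3D\rho$ from $\gamma_0$. Factoring $f$ bounds the norm above by $(1+1/(3D))^D-1<1/2$. So at most $Q=|\mathcal F|D(6D+1)$ dyadic intervals of any given length fail to be flat.

Starting from $[0,1]$, keep the flat intervals and halve the others, down to the first depth $T$ with $Q2^{-T}<\lambda$. This visits at most $2QT+1$ intervals. The non-flat intervals at depth $T$ have total length less than $\lambda$. ∎

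**Step 4: a short list of packings that serves every interval.** There may be exponentially many packings, but their volumes lie in a space of polynomials of dimension $nH$. We exploit this with the determinant-doubling procedure used for barycentric spanners (Awerbuch and Kleinberg, 2008).

We maintain a list of packings $\mathcal P_1,\dots,\mathcal P_a$ whose volumes are linearly independent over $\mathbb Q$, so that $a\le nH$. The list starts with the packing of Step 1. Set $K=2nH$ and repeat the following.

1. Let $\mathcal F$ contain the denominators $\Delta_B$ and the nonzero numerators of all the $c_{ij}$, for all listed packings. Apply Lemma B.2.
2. At the midpoint $\gamma_0$ of each flat interval, apply Lemma B.1 to the listed packing that maximizes $|V_{\mathcal P_s}(\gamma_0)|$.
3. If the first outcome occurs at every midpoint, stop. Otherwise, take one improved packing $\mathcal P'$. If its volume is outside the span of the listed volumes, add it to the list. If $V_{\mathcal P'}=\sum_s\xi_sV_{\mathcal P_s}$, put it in the place of a packing with the largest $|\xi_s|$.

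In the last case, evaluating at the midpoint where $\mathcal P'$ was found gives $\sum_s|\xi_s|\ge2nH$. Hence $\max_s|\xi_s|\ge2$. The replacement multiplies the Gram determinant of the coefficient vectors of the listed volumes by at least $4$. This determinant is a positive integer, and it is at most $L^{2n^2H}$ by Hadamard's inequality. There are thus polynomially many consecutive replacements, and at most $nH$ additions. Each iteration takes polynomial time, because its data are minors of the original comparisons.

At termination, each flat interval has a packing and scalars $t_i$ with $|\bar c_{ij}(0)|\le2n^4H$. By flatness,
$$\bar c_{ij}(u)=\bar c_{ij}(0)\,\frac{1+e_1(u)}{1+e_2(u)},\qquad\|e_1\|_1,\ \|e_2\|_1\le\tfrac12 .$$
The norm is submultiplicative, so $\|1/(1+e_2)\|_1\le2$. It follows that $\|\bar c_{ij}\|_1\le3|\bar c_{ij}(0)|\le\kappa$. Each flat interval therefore carries a chart. ∎

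### B.2 Proof of Theorem 4.4

We describe one round. Let $n$ now denote the number of comparisons that the decoder has not yet labeled. If $n\le d$, the encoder writes one label for each of them, correct on $S$ and arbitrary elsewhere, and stops.

Otherwise, the encoder and the decoder both apply Theorem 4.3 to these $n$ comparisons, which are nonzero by realizability. They obtain the same set $E$ and the same charts. Define
$$\theta_h=(8d\kappa)^{-h},\qquad J=\lfloor\log_2d\rfloor+1,$$
and let $q$ be the least integer with $d\kappa2^{-q}\le\theta_{J+1}$. Since $d<n$, we have $q=O(\log^2(nH))$.

**Step 1: a linear relaxation.** Fix a chart and write $\bar c_{ij}(u)=\sum_p\bar c_{ij,p}u^p$. The unknowns are $v_{i,l}$, for $i\in E$ and $0\le l<q$. Let $\mu_i=\max_l|v_{i,l}|$. For a basis $B$ of the packing, define the linear map
$$(T_Bv)_{i,l}=\sum_{j\in B}\ \sum_{p=0}^{q-1-l}\bar c_{ij,p}\,v_{j,l+p}.$$
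It depends only on the rows of $v$ in $B$, and
$$\|T_Bv\|_\infty\le d\kappa\max_{j\in B}\mu_j.\tag{B.1}$$
For $i_0\in E$ and $\sigma\in\{-1,+1\}$, consider the linear constraints
$$\|v\|_\infty\le1,\qquad v_{i_0,0}=\sigma,\tag{B.2}$$
$$\|v-T_Bv\|_\infty\le\theta_{J+1}\quad\text{for every basis }B\text{ of the packing},\tag{B.3}$$
$$|v_{i,l}|\le y_iv_{i,0}\quad\text{for all }i\in E\cap S\text{ and all }l.\tag{B.4}$$

**Lemma B.3.** *These constraints are feasible for some chart, some $i_0$ and some $\sigma$.*

*Proof.* By Proposition 3.3 and Theorem 4.3, there is a pair $(r,\gamma)$ that fits all the true labels and has $\gamma$ in the interval of a chart. Write $\gamma=\gamma_0+\rho u$, with $|u|\le1/2$. Let $s_i=\langle r,x_i(\gamma)\rangle/t_i$, and scale $r$ so that $\max_{i\in E}|s_i|=1$.

Put $v_{i,l}=u^ls_i$. Then (B.4) holds, and (B.2) holds for a suitable $i_0$ and $\sigma$. By (4.1),
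$$v_{i,l}=\sum_{j\in B}\sum_{p\ge0}\bar c_{ij,p}\,u^{l+p}s_j .$$
The terms with $l+p<q$ sum to $(T_Bv)_{i,l}$. The others have total modulus at most $d\kappa2^{-q}$, which gives (B.3). ∎

The encoder tries all these polynomially many linear programs and takes any feasible solution $v$. The rest of the round uses only (B.1)–(B.4).

**Step 2: a sparse description.** Let $n_h$ be the number of $i\in E$ with $\mu_i\ge\theta_h$. By (B.1)–(B.3), each basis $B$ satisfies
$$1\le\theta_{J+1}+d\kappa\max_{j\in B}\mu_j .$$
So each basis contains an element with $\mu_j\ge\theta_1$, and
$$N\le n_1\le n_2\le\dots\le n_{J+1}\le dN .$$
Since $2^J>d$, some $h\in\{1,\dots,J\}$ satisfies $n_{h+1}\le2n_h$.

The $N$ bases are disjoint. Hence one of them, say $B$, has at most $2n_h/N$ elements with $\mu_j\ge\theta_{h+1}$. This is the averaging argument that Karger (2000) applies to packings of spanning trees.

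For $j\in B$, round each $v_{j,l}$ toward zero to a multiple of $\theta_{h+1}$, and call the result $\tilde v$. At most $2n_h/N$ rows of $\tilde v$ are nonzero. The encoder writes the index of the chart, the index of $B$, the level $h$, and the nonzero rows of $\tilde v$ with their indices.

Each row consists of $q$ integers of modulus at most $1/\theta_{J+1}\le2^q$. The number of charts is polynomial in $n,H,b$, and $n_h/N\ge1$. A self-delimiting encoding therefore has length
$$O\Big(\frac{n_h}{N}\log^4(2nHb)\Big).\tag{B.5}$$

**Step 3: decoding.** The decoder computes $\hat v=T_B\tilde v$. By (B.1) and (B.3),
$$\|v-\hat v\|_\infty\le\theta_{J+1}+d\kappa\,\theta_{h+1}\le\theta_h/4 .$$
It labels every $i\in E$ with $\max_l|\hat v_{i,l}|\ge3\theta_h/4$. The label is the sign of $\hat v_{i,0}$, or $+1$ if this entry is zero.

Every $i$ with $\mu_i\ge\theta_h$ receives a label, so the round labels some number $n'\ge n_h$ of comparisons. Conversely, every $i$ that receives a label has $\mu_i\ge\theta_h/2$. If $i\in S$, then (B.4) gives $y_iv_{i,0}\ge\theta_h/2$, and hence
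$$y_i\hat v_{i,0}\ge\theta_h/4>0 .$$
All labels assigned in $S$ are therefore correct.

**Step 4: the total length.** Let $n_0$ be the size of the original sample. Since $N\ge n/(2d)$, the bound (B.5) is
$$O\Big(d\,\frac{n'}{n}\log^4(2n_0Hb)\Big).$$
Moreover,
$$\frac{n'}n\le\frac1n+\frac1{n-1}+\dots+\frac1{n-n'+1}.$$
The ratios $n'/n$ therefore sum to at most $1+\ln n_0$ over all rounds. Including the at most $d$ bits of the last round, the message has length $O(d\log^5(2n_0Hb))$. There are at most $n_0$ rounds, and each takes polynomial time. ∎
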